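\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Hypothesis}[Theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Backward uniqueness and collision of trajectories for stochastic
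reaction--diffusion equations with nonlinear diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the present state and the noise path determine the past of a
reaction--diffusion equation with smooth, nondegenerate nonlinear diffusion and
spatially smooth linear multiplicative noise. We prove that, almost surely, a regular
adapted solution is met by no other H\"older continuous trajectory, not even by one
chosen with knowledge of the whole noise path. This covers the stochastic
FitzHugh--Nagumo equation with any bounded adapted control, when the diffusion
nonlinearity has a bounded second derivative. For systems, adaptedness cannot be
dropped: we construct a smooth autonomous system on the circle, driven by one Brownian
motion, whose flow almost surely collapses a segment of initial data to a point.
\end{abstract}

\section{Introduction}\label{SEC:Intro}

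We study the equation
\begin{equation}\label{EQN:Main}
\begin{cases}
dX=\big[\Delta\gamma(X)+g(t,\xi,X)\big]\,dt+X\,dW & \text{in }(0,T)\times\OO\,,\\
X=0 & \text{on }(0,T)\times\partial\OO\,,
\end{cases}
\end{equation}
where $\OO$ is a bounded smooth domain of $\RR^d$ or the torus $\TT^d$, the unknown
$X$ takes values in $\RR^m$, and $W$ is a real, spatially smooth Wiener process. The
diffusion is nondegenerate: $D\gamma$ is symmetric and positive definite. For $m=1$ and
\begin{equation}\label{EQN:FHN}
g(t,\xi,r)=-r(r-r_0)(r-1)-f(\xi)r+u(t,\xi)\,,
\end{equation}
this is the FitzHugh--Nagumo (FHN) model with nonlinear diffusion and control $u$
considered by Cordoni and Di Persio \cite{CDP}. Their tool is the rescaling $X=e^Wy$
of Barbu and R\"ockner \cite{BR1}, which turns \eqref{EQN:Main} into the random equation
\begin{equation}\label{EQN:RPDE}
\partial_t y=e^{-W}\Delta\gamma(e^Wy)+e^{-W}g(t,\xi,e^Wy)-\mu y\,,
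\end{equation}
$\mu$ being the It\^o correction. They state optimality conditions through a random
dual equation, whose homogeneous form is
\begin{equation}\label{EQN:Dual}
\partial_t p+e^{W}D\gamma(X)\,\Delta(e^{-W}p)+D_rg(t,\xi,X)^{\top}p-\mu p=0\,.
\end{equation}
Its terminal datum depends on $X(T)$, so $p$ is in general not adapted.

For a fixed noise path, \eqref{EQN:RPDE} makes sense for all initial data at once. We
call its solutions \emph{trajectories}. Backward uniqueness then has three possible
meanings, of increasing strength:
\begin{description}
\item[(A)] two adapted solutions with different initial data almost surely never meet;
\item[(B)] almost surely, a given adapted solution is met by no other trajectory;
\item[(C)] almost surely, no two trajectories meet, that is, the flow is injective.
\end{description}
In (A) the null set depends on the pair of solutions. Since there are uncountably many
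candidates for the initial state, it takes (B) to recover that state from $X(T)$ and
$W$. For smooth stochastic differential equations in finite dimension even (C) holds,
see \cite{Ku}.

Statements of type (A) have been proved for linear and semilinear equations by
logarithmic convexity \cite{BN} and by Carleman estimates \cite{Lu}. When the diffusion
is linear, the rescaling leaves the leading coefficient unchanged, and the
deterministic theory \cite{LM,AN,BT,Gh} applies to each path. This is the method of
Barbu and R\"ockner \cite{BR2}, see also \cite{KM}, and it yields (C).

With nonlinear diffusion, the leading coefficient of \eqref{EQN:RPDE} and
\eqref{EQN:Dual} is $D\gamma(e^Wy)$, which is as rough in time as a Brownian path. This
is beyond the reach of the deterministic theory. Following Pli\'s \cite{Pl} and Miller
\cite{Mi}, Del Santo and Prizzi \cite{DP} showed that the Osgood condition
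$\int_0 dh/\varpi(h)=\infty$ on the modulus of continuity $\varpi$ in time is sharp for
backward uniqueness. Every H\"older modulus of exponent less than one violates it.

We show that for \eqref{EQN:Main} the dividing line runs between (B) and (C).
\begin{itemize}
\item Property (B) holds for every regular adapted solution, against all H\"older
continuous trajectories, for all $d$ and $m$. Along such a solution the linearized flow
is injective with dense range, and no nonzero solution of \eqref{EQN:Dual}, adapted or
not, can vanish at any time (Theorem \ref{THM:BU}). Regularity is defined in Definition
\ref{DEF:Traj}. It is automatic for the FHN model with bounded $\gamma''$, $C^2$
initial data and bounded controls (Theorem \ref{THM:FHN}).
\item Property (C) fails, with probability one, for a smooth autonomous system of the
form \eqref{EQN:Main} with $m=10$ on the circle (Theorem \ref{THM:Coll}). The colliding
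trajectories are regular. Such a collision is impossible without noise, and it is
impossible with linear diffusion.
\end{itemize}

\begin{Remark}
We do not decide whether (C) holds in the scalar case. Our assumptions on the forcing
and on the controls are those of \cite{CDP}, but we need more smoothness of $\gamma$
and $W$. No result of \cite{CDP} is used in the proofs.
\end{Remark}

It\^o's formula does not apply to an anticipating trajectory. We apply it to an adapted
subspace instead, namely the image of the low modes under the linearized flow. The
Dirichlet quotient of \cite{AN,BT} is controlled on this whole subspace, and on its
whole orthogonal complement, by traces of high powers, a device borrowed from the
noncommutative Khintchine inequality \cite{LP}. At frequency $\lambda$ this gives
almost exact logarithmic convexity, for all data simultaneously, over times of order
$1/\log\lambda$. These times are not summable along a geometric sequence of
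frequencies, and the convexity is sharp enough to absorb the nonlinear terms.

Section \ref{SEC:Not} fixes notation and assumptions. Section \ref{SEC:BU} proves (B),
Section \ref{SEC:FHN} treats the controlled FHN equation, and Section \ref{SEC:Coll}
contains the counterexample to (C).

\subsection{Main notations}\label{SEC:Not}

On the torus, boundary conditions are void and $H^1_0=H^1$. The norm of $L^p$ is
$|\cdot|_p$, and $|v|_{H^1}^2=|v|_2^2+|\nabla v|_2^2$. Let $\Lambda=I-\Delta$, with
domain $\DD=H^2\cap H^1_0$, acting on $\RR^m$-valued functions. By Weyl's law its
eigenvalues $\lambda_1\le\lambda_2\le\cdots$ satisfy $\sum_i\lambda_i^{-d}<\infty$. We
equip $H=H^{-1}=(H^1_0)^*$ with
\[
(z,v)=\langle z,\Lambda^{-1}v\rangle\,,\qquad \|z\|^2=(z,z)\,,
\]
where $\langle\cdot,\cdot\rangle$ extends the scalar product of $L^2$, and we work in
the Gelfand triple $L^2\subset H\subset\DD^*$. Adjoints and orthogonal complements
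refer to $H$. The letter $C$ denotes a constant which may change from line to line.

The stochastic basis $(\Omega,\FF,(\FF_t),\PP)$ satisfies the usual conditions and
carries independent $(\FF_t)$-Brownian motions $\beta_j$.

\begin{Hypothesis}\label{HYP:1}\leavevmode
\begin{description}
\item[(i)] $\gamma\in C^3(\RR^m;\RR^m)$, $\gamma(0)=0$, and $D\gamma(r)$ is symmetric
and positive definite for every $r$.
\item[(ii)] $g=g(\omega,t,\xi,r)$ is progressively measurable and of class $C^2$ in
$r$. Almost surely, $g$, $D_rg$ and $D_r^2g$ are bounded on
$[0,T]\times\OO\times\{|r|\le M\}$ for every $M$.
\item[(iii)] $W=\sum_j\mu_je_j\beta_j$, with real $\mu_j$, $e_j$ such that
$\sum_j\mu_j^2|e_j|^2_{C^3(\overline\OO)}<\infty$. We set
$\mu=\frac12\sum_j\mu_j^2e_j^2$.
\end{description}
\end{Hypothesis}

By (iii), $W$ is a Wiener process in $W^{3,q}(\OO)$ for every $q\in[2,\infty)$. Hence
its paths are H\"older continuous with values in $C^2(\overline\OO)$. No nondegeneracy
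of the noise is assumed.

\begin{Definition}\label{DEF:Traj}
Fix $\omega$. A \emph{trajectory} is a H\"older continuous function
$y:[0,T]\times\overline\OO\to\RR^m$, of any exponent, which vanishes on $\partial\OO$
and satisfies, in the sense of distributions in $t$,
\[
\frac{d}{dt}\langle y,\varphi\rangle=\langle\gamma(e^Wy),\Delta(e^{-W}\varphi)\rangle
+\langle e^{-W}g(t,\cdot,e^Wy)-\mu y,\varphi\rangle\,,\qquad\varphi\in\DD\,.
\]
It is \emph{regular} if $y\in C^{1/4}([0,T];C^1(\overline\OO))$ and, for some $C$,
\begin{equation}\label{EQN:LL}
|y(t+h)-y(t)|_\infty\le Ch\log(1/h)\,,\qquad 0<h\le 1/e\,,\quad 0\le t\le T-h\,.
\end{equation}
A \emph{regular adapted solution} is an adapted process $y$ almost all of whose paths
are regular trajectories. We then write $X=e^Wy$.
\end{Definition}

\section{Backward uniqueness for the state equation}\label{SEC:BU}

Let $y$ be a regular adapted solution and put $a=D\gamma(X)$. The linearization of
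\eqref{EQN:RPDE} at $y$ is
\begin{equation}\label{EQN:Lin}
\partial_tz+\Lambda(az)=B_tz\,,
\end{equation}
where
\[
B_tz=2\nabla W\cdot\nabla(az)+(1+\Delta W+|\nabla W|^2)\,az+D_rg(t,\cdot,X)z-\mu z
\]
is bounded from $L^2$ to $H$. For fixed $\omega$, \eqref{EQN:Lin} is a variational
parabolic equation in our Gelfand triple, with principal form $\int_\OO az\cdot v$. We
denote by $S(t,s)$ its propagator on $H$. The difference of any two trajectories solves
an equation of the same type, with $D\gamma$ and $D_rg$ averaged along a segment. By
the energy estimate, \emph{trajectories are unique forward in time}. The main result of
this section concerns the opposite direction.

\begin{Theorem}\label{THM:BU}
Assume Hypothesis \ref{HYP:1} and let $y$ be a regular adapted solution. On an event of
probability one the following statements hold.
\begin{description}
\item[(i)] If $\tilde y$ is any trajectory and $\tilde y(t)=y(t)$ for some
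$t\in[0,T]$, then $\tilde y=y$ on $[0,T]$.
\item[(ii)] For all $0\le s<t\le T$, the operator $S(t,s)$ is injective and has dense
range in $H$.
\item[(iii)] For all $0\le s<t\le T$, a solution $p\in L^2(s,t;\DD)\cap H^1(s,t;L^2)$
of \eqref{EQN:Dual} with $p(s)=0$ vanishes on $[s,t]$.
\end{description}
\end{Theorem}

The proof rests on four lemmas. We first study \eqref{EQN:Lin} under the following
assumption, which will be obtained by localization.

\begin{Hypothesis}\label{HYP:2}
The symmetric matrix field $a$ and the operators $B_t$ are progressively measurable.
There are deterministic constants $K$, $\kappa_j$, with $\sum_j\kappa_j^2<\infty$, and
for each integer $\lambda\ge2$ a symmetric matrix field $a_\lambda$, such that for all
$t$
\begin{gather*}
\|B_tz\|\le K|z|_2\,,\qquad a\ge K^{-1}I\,,\qquad a_\lambda\ge K^{-1}I\,,\\
|a|_{W^{1,\infty}(\OO)}\le K\,,\qquad |a-a_\lambda|_{W^{1,\infty}(\OO)}\le K/\lambda\,.
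\end{gather*}
Moreover $a_\lambda$ is an It\^o process,
$da_\lambda=b_\lambda\,dt+\sum_jc^j_\lambda\,d\beta_j$, with
$|b_\lambda|_\infty\le K\log\lambda$ and $|c^j_\lambda|_\infty\le\kappa_j$.
\end{Hypothesis}

The point of the first lemma is that its constants do not depend on the dimension.

\begin{Lemma}\label{LEM:Trace}
Let $G_t$, $Q_t$ be continuous adapted processes of positive definite symmetric forms
on $\RR^n$ such that
\[
dG=\dot G\,dt\,,\qquad dQ=\dot Q\,dt+\sum_jQ^jd\beta_j\,,\qquad
|Q^j(x,x)|\le\kappa_jQ(x,x)\,.
\]
At each time let $(x_i)$ be a $G$-orthonormal basis which diagonalizes $Q$, and put
$\theta_i=Q(x_i,x_i)$. For every integer $k\ge2$, $\sum_i\theta_i^k$ is an It\^o process
whose drift is at most
\[
k\sum_i\theta_i^{k-1}(\dot Q-\theta_i\dot G)(x_i,x_i)
+k^2\sum_j\kappa_j^2\sum_i\theta_i^k\,.
\]
\end{Lemma}

\begin{proof}
Apply It\^o's formula to the smooth function $\tr(G^{-1}Q)^k=\sum_i\theta_i^k$, and
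evaluate the drift in the basis $(x_i)$. The first derivatives give the first term.
Write $Q^j(x_i,x_{i'})=\sqrt{\theta_i\theta_{i'}}\,\Gamma^j_{ii'}$. The symmetric
matrix $\Gamma^j$ has operator norm at most $\kappa_j$, and the second order term is
\[
\frac k2\sum_j\sum_{l=1}^{k-1}\sum_{i,i'}\theta_i^{l}\theta_{i'}^{k-l}(\Gamma^j_{ii'})^2\,.
\]
The claim follows from
$\theta_i^l\theta_{i'}^{k-l}\le\frac lk\theta_i^k+\frac{k-l}k\theta_{i'}^k$ and
$\sum_{i'}(\Gamma^j_{ii'})^2\le\kappa_j^2$.
\end{proof}

Let $H_N$ be the span of the first $N$ eigenfunctions of $\Lambda$. The projection
$\Pi_N$ onto it is orthogonal in $H$, in $L^2$ and in $H^1_0$. We denote by $S_N(t,s)$
the propagator on $H_N$ of the Galerkin equation
\[
\dot z=-A_tz+\Pi_NB_tz\,,\qquad A_tz=\Lambda\Pi_N(az)\,.
\]
It is invertible, and $\|S_N(t,s)\|\le C$ for $s\le t$, uniformly in $N$ and $\omega$.

\begin{Lemma}\label{LEM:Split}
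Assume Hypothesis \ref{HYP:2} and let $\eta\in(0,1/4)$. There are deterministic
constants $c,C,\lambda_*>0$ with the following property. Let $\lambda\ge\lambda_*$ be
an integer, $s_0\in[0,T]$, $N\ge1$, and put
\[
J=[s_0,s_0+c/\log\lambda]\cap[0,T]\,,\qquad\lambda_\pm=(1\pm2\eta)\lambda\,.
\]
With probability at least $1-C\lambda^{-4}$ there are subspaces $E_t\subset H_N$, with
orthogonal projections $P_t$, such that for all $r\le t$ in $J$ we have
$S_N(t,r)E_r=E_t$ and
\begin{align}
\|z\|&\le e^{\lambda_+(t-r)}\|S_N(t,r)z\|\,,&&z\in E_r\,,\label{EQN:Low}\\
\|(I-P_t)S_N(t,r)z\|&\le e^{-\lambda_-(t-r)}\|z\|\,,&&z\in H_N\,.\label{EQN:High}
\end{align}
\end{Lemma}

\begin{proof}
Throughout, $\lambda$ is large and no constant depends on $N$ or $s_0$. We write $B$
for $\Pi_NB_t$ and set
\[
\tilde Az=\Lambda\Pi_N(a_\lambda z)\,,\qquad
q(z)=(\tilde Az,z)=\int_\OO a_\lambda z\cdot z\,d\xi\,,\qquad R=A-\tilde A\,.
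\]
The operators $\tilde A$ and $R$ are symmetric on $H_N$. By the min--max principle, the
$i$-th eigenvalue of $\tilde A$ is at least $\lambda_i/K$. Moreover
\begin{equation}\label{EQN:Basic}
\|Bz\|^2\le Cq(z)\,,\qquad|(Rz,v)|\le\frac C\lambda\,q(z)^{1/2}q(v)^{1/2}\,,\qquad
\|Rz\|\le\frac C\lambda\|\tilde Az\|\,.
\end{equation}
Only the last bound needs an argument. We have $\|Rz\|\le C\lambda^{-1}|z|_{H^1}$ and
$\|\tilde Az\|=|\Pi_N(a_\lambda z)|_{H^1}$. Taking the scalar product of
$\Pi_N(a_\lambda z)$ with $z$, first in $L^2$ and then in $H^1_0$, gives
$|z|_2\le K\|\tilde Az\|$ and $|z|_{H^1}\le C(\|\tilde Az\|+|z|_2)$, as required.

Let $E$ be the span of the eigenvectors of $\tilde A_{s_0}$ with eigenvalue at most
$\lambda$, and put
\[
E_t=S_N(t,s_0)E\,,\qquad\text{so that}\qquad E_t^\perp=(S_N(t,s_0)^*)^{-1}E^\perp\,.
\]
The space $E$ is $\FF_{s_0}$-measurable. On each event $\{\dim E=n\}$ we choose
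$\FF_{s_0}$-measurable bases of $E$ and $E^\perp$, and apply Lemma \ref{LEM:Trace} on
both spaces.

\emph{Step 1: the space $E_t$.} For $x\in E$ let $z=S_N(t,s_0)x$, $G(x,x)=\|z\|^2$ and
$Q(x,x)=q(z)$. Then $|Q^j|\le K\kappa_jQ$. Suppose that $\|z\|=1$ and $q(z)=\theta$,
and put $w=\tilde Az-\theta z$. Then $(w,z)=0$,
$\|\tilde Az\|^2=\|w\|^2+\theta^2$ and $\dot z=-w-\theta z+Bz-Rz$. By \eqref{EQN:Basic},
\begin{equation}\label{EQN:Drift1}
\begin{split}
(\dot Q-\theta\dot G)(x,x)&=\int_\OO b_\lambda z\cdot z\,d\xi-2\|w\|^2+2(w,Bz-Rz)\\
&\le C\theta\log\lambda-\|w\|^2+2\|Bz\|^2+2\|Rz\|^2\\
&\le C\big(\theta\log\lambda+\lambda^{-2}\theta^2\big)\,.
\end{split}
\end{equation}

\emph{Step 2: the space $E_t^\perp$.} For $x\in E^\perp$ let
$v=(S_N(t,s_0)^*)^{-1}x$, so that $\dot v=\tilde Av+Rv-B^*v$. This time we take
$G(x,x)=\|v\|^2$ and $Q(x,x)=(\tilde A^{-1}v,v)$. Let $A^j$ be the coefficient of
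$d\beta_j$ in $d\tilde A$. The operator $\tilde A^{-1/2}A^j\tilde A^{-1/2}$ has norm at
most $K\kappa_j$, and
\[
d\tilde A^{-1}=-\tilde A^{-1}(d\tilde A)\tilde A^{-1}
+\sum_j\tilde A^{-1}A^j\tilde A^{-1}A^j\tilde A^{-1}\,dt\,.
\]
Thus $|Q^j|\le K\kappa_jQ$, and the drift of $\tilde A^{-1}$ is at most
$C(\log\lambda)\tilde A^{-1}$ in the sense of forms.

Suppose that $\|v\|=1$ and $(\tilde A^{-1}v,v)=\theta$, and put
$w=\tilde A^{-1}v-\theta v$. Then $(w,v)=0$ and $\tilde Aw=v-\theta\tilde Av$, whence
$(w,\tilde Av)=-q(w)/\theta$. Since $q(\tilde A^{-1}v)=\theta$, we also have
$q(v)^{1/2}\le\theta^{-1}(\theta^{1/2}+q(w)^{1/2})$. By \eqref{EQN:Basic},
\[
2(w,\dot v)=-\frac{2q(w)}\theta+2(Rw,v)-2(Bw,v)
\le-\frac{q(w)}\theta+Cq(w)^{1/2}\big(1+\lambda^{-1}\theta^{-1/2}\big)\,,
\]
which is at most $C(\theta+\lambda^{-2})$. Therefore
\begin{equation}\label{EQN:Drift2}
(\dot Q-\theta\dot G)(x,x)\le C\big(\theta\log\lambda+\lambda^{-2}\big)\,.
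\end{equation}

\emph{Step 3: a maximal inequality.} Let $\sigma_i$ be the eigenvalues of Step 1
divided by $\lambda$, and let $\tau_i$ be those of Step 2 multiplied by $\lambda$. Put
\[
Z=\sum_i\sigma_i^k+\sum_i\tau_i^k\,,\qquad
k=\Big\lceil\frac{(d+5)\log\lambda}{\log(1+\eta)}\Big\rceil\,.
\]
Then $k\ge\max(\log\lambda,2d+1)$. At time $s_0$, an eigenvalue $\alpha$ of
$\tilde A_{s_0}$ contributes
$\min(\alpha/\lambda,\lambda/\alpha)^k\le(\lambda/\alpha)^d$ to $Z$. Hence
$Z_{s_0}\le C\lambda^d$.

The $\tau_i$ are the eigenvalues of a compression of $\lambda\tilde A^{-1}$, so
$\sum_i\tau_i^d\le C\lambda^d$ at all times. Separating the terms with
$\tau_i\ge1/\lambda$ from the others, we get
\begin{equation}\label{EQN:Tail}
\sum_i\tau_i^{k-1}\le\lambda Z+\lambda^{-d}\sum_i\tau_i^d\le\lambda Z+C\,.
\end{equation}
Stop when $Z$ first reaches $(1+\eta)^k$. Until then $\sigma_i\le2$. By Lemma
\ref{LEM:Trace} and \eqref{EQN:Drift1}--\eqref{EQN:Tail}, the drift of $Z$ is at most
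\[
Ck(\log\lambda)Z+Ck\lambda^{-1}\sum_i\tau_i^{k-1}+Ck^2Z\le C_1k^2(1+Z)\,.
\]
So the stopped process $e^{-C_1k^2(t-s_0)}(1+Z_t)$ is a positive supermartingale.
Choose $c$ so small that $C_1k^2c/\log\lambda\le\log\lambda$ for all large $\lambda$.
Then
\[
\PP\Big(\sup_JZ\ge(1+\eta)^k\Big)\le\lambda\cdot C\lambda^d\cdot\lambda^{-d-5}
=C\lambda^{-4}\,.
\]

\emph{Step 4: conclusion.} Outside this event, for all $t\in J$ we have
$q(z)\le(1+\eta)\lambda\|z\|^2$ on $E_t$ and
$(\tilde A^{-1}v,v)\le(1+\eta)\lambda^{-1}\|v\|^2$ on $E_t^\perp$. By the
Cauchy--Schwarz inequality, the latter gives $q(v)\ge\lambda\|v\|^2/(1+\eta)$. Together
with \eqref{EQN:Basic},
\[
((A-B)z,z)\le\lambda_+\|z\|^2\ \text{ on }E_t\,,\qquad
((A-B)v,v)\ge\lambda_-\|v\|^2\ \text{ on }E_t^\perp\,.
\]
Integrating the first inequality along solutions in $E_t$ gives \eqref{EQN:Low}.
Integrating the second along solutions of $\dot v=(A-B^*)v$ gives
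$\|S_N(t,r)^*(I-P_t)\|\le e^{-\lambda_-(t-r)}$, which is \eqref{EQN:High}.
\end{proof}

The next estimates no longer mention the subspaces, and therefore survive the limit
$N\to\infty$.

\begin{Lemma}\label{LEM:Three}
Assume Hypothesis \ref{HYP:2} and let $\varepsilon\in(0,1)$. There are constants
$c,C>0$ and a finite random variable $\lambda_0$ such that, almost surely,
\begin{align}
\|S(r,s)x\|&\le Ce^{\varepsilon\lambda(t-s)}
\big(e^{\lambda(t-r)}\|S(t,s)x\|+e^{-\lambda(r-s)}\|x\|\big)\,,\label{EQN:Three}\\
\|S(t,r)^*x\|&\le Ce^{\varepsilon\lambda(t-s)}
\big(e^{\lambda(r-s)}\|S(t,s)^*x\|+e^{-\lambda(t-r)}\|x\|\big)\label{EQN:ThreeDual}
\end{align}
for all $x\in H$, all real $\lambda\ge\lambda_0$ and all $0\le s\le r\le t\le T$ with
$(t-s)\log\lambda\le c$.
\end{Lemma}

\begin{proof}
Take $\eta=\varepsilon/5$. We first work on the event of Lemma \ref{LEM:Split}, with
$s\le r\le t$ in $J$. Given $z\in H_N$ and $\rho\in[r,t]$, define $z_\rho\in E_r$ by
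$S_N(\rho,r)z_\rho=P_\rho S_N(\rho,r)z$. For $\rho\le\rho'\le\min(t,\rho+1/\lambda)$,
\[
S_N(\rho',r)(z_{\rho'}-z_\rho)=P_{\rho'}S_N(\rho',\rho)(I-P_\rho)S_N(\rho,r)z\,.
\]
By \eqref{EQN:Low} and \eqref{EQN:High},
$\|z_{\rho'}-z_\rho\|\le Ce^{4\eta\lambda(t-r)}\|z\|$. Starting from $z_r=P_rz$ and
adding at most $1+\lambda(t-r)$ such increments, we find that $\hat z:=z_t\in E_r$
satisfies
\begin{equation}\label{EQN:Shadow}
\|\hat z\|\le Ce^{5\eta\lambda(t-r)}\|z\|\,,\qquad
\|S_N(t,r)(z-\hat z)\|\le e^{-\lambda_-(t-r)}\|z\|\,.
\end{equation}

Let $x\in H_N$ and $z=(I-P_r)S_N(r,s)x$, so that $\|z\|\le e^{-\lambda_-(r-s)}\|x\|$.
The vector $S_N(r,s)x-(z-\hat z)$ belongs to $E_r$. Applying \eqref{EQN:Low} to it and
using \eqref{EQN:Shadow}, we obtain
\[
\|S_N(r,s)x\|\le e^{\lambda_+(t-r)}\|S_N(t,s)x\|+Ce^{5\eta\lambda(t-r)}\|z\|\,.
\]
This proves \eqref{EQN:Three} for $S_N$.

Next let $z$ be any unit vector of $H_N$. Write $\hat z=S_N(r,s)z'$ with $z'\in E_s$,
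so that $\|z'\|\le e^{\lambda_+(r-s)}\|\hat z\|$. Then
\[
(S_N(t,r)^*x,z)=(S_N(t,s)^*x,z')+(x,S_N(t,r)(z-\hat z))\,,
\]
and \eqref{EQN:Shadow} gives \eqref{EQN:ThreeDual} for $S_N$.

For each $\omega$, $s\le t$ and $x\in H$, we have $S_N(t,s)\Pi_Nx\to S(t,s)x$ strongly
in $H$. This is the usual convergence of Galerkin approximations, which follows from
weak compactness and the energy identity. The same holds for the adjoints, which are
the Galerkin approximations of the time-reversed transposed equation. For fixed
$\lambda$ and $s_0$, the event of Lemma \ref{LEM:Split} occurs for infinitely many $N$
with probability at least $1-C\lambda^{-4}$. In that case \eqref{EQN:Three} and
\eqref{EQN:ThreeDual} hold on $J$ for all $x\in H$.

Now let $\lambda$ run over the large integers and $s_0$ over
$\lambda^{-1}\mathbb Z\cap[0,T]$. The exceptional probabilities are summable, so the
Borel--Cantelli lemma applies. For large $\lambda$, every subinterval of $[0,T]$ of
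length at most $c/(2\log\lambda)$ lies in one of the intervals $J$. Finally, replacing
a real $\lambda$ by its integer part only changes $C$.
\end{proof}

The last lemma is deterministic.

\begin{Lemma}\label{LEM:Osgood}
Let $\nu>0$, $b=\sqrt{1+\nu}$ and $0<\varepsilon\le\frac{b-1}{4(b+1)}$. Let
$\phi:[t_0,t_1]\to[0,\infty)$ be continuous. Assume that there are $C,c,\delta>0$ and
$\lambda_0>1$ such that, whenever $s\le r\le t$ and $\phi(s)\le\delta$, we have
$\phi(t)\le C\phi(s)$ and
\begin{equation}\label{EQN:Phi}
\phi(r)\le Ce^{\varepsilon\lambda(t-s)}
\Big(e^{\lambda(t-r)}\big(\phi(t)+\phi(s)^{1+\nu}\big)+e^{-\lambda(r-s)}\phi(s)\Big)
\end{equation}
for all $\lambda\ge\lambda_0$ with $(t-s)\log\lambda\le c$. If $\phi(t_1)=0$, then
$\phi(t_0)=0$.
\end{Lemma}

\begin{proof}
Suppose that $\phi(t_0)>0=\phi(t_1)$. For large $n$ let $r_n$ be the first time at which
$\phi=\exp(-b^n)$, and let $\ell_n=r_{n+1}-r_n>0$. Fix $c'\in(0,1)$ with
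$4c'\log b+4\sqrt{c'}\le c$. We claim that, for all large $n$,
\begin{equation}\label{EQN:Ell}
\ell_n\ge h:=\min(\ell_{n-1},c'/n)\,.
\end{equation}
Suppose that $\ell_n<h$, and take
\[
s=r_n-h\,,\qquad r=r_n\,,\qquad t=r_{n+1}\,,\qquad
\lambda=\frac{b^{n+1}-b^{n-1}}{2h}\,.
\]
Then $\lambda\ge\lambda_0$ for large $n$, and
$(t-s)\log\lambda\le2h\big((n+1)\log b+\log\frac1h\big)\le c$. Since $s\ge r_{n-1}$, we
have $\phi(s)\le C\exp(-b^{n-1})\le\delta$ and
$\phi(s)^{1+\nu}\le C^{1+\nu}\exp(-b^{n+1})$. So \eqref{EQN:Phi} yields
\[
1\le C'\exp\Big(b^n+2\varepsilon\lambda h-\frac{b^{n+1}+b^{n-1}}2\Big)
\le C'\exp\Big(-\frac{(b-1)^2}4\,b^{n-1}\Big)\,,
\]
with $C'$ independent of $n$. This is false for large $n$, which proves
\eqref{EQN:Ell}.

By induction, $\ell_n\ge\min(\ell_{n_0},c'/n)$ for some $n_0$ and all $n>n_0$. Hence
$\sum_n\ell_n=\infty$, which is impossible on a bounded interval.
\end{proof}

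\begin{proof}[Proof of Theorem \ref{THM:BU}]
\emph{Step 1: localization.} Let $M_t$ be the sum of the following quantities, all
computed on $[0,t]$: the supremum of $|W|_{C^2}$, the norm of $y$ in
$C^{1/4}([0,t];C^1)$, the best constant in \eqref{EQN:LL}, and the essential supremum
of $|D_rg(\cdot,\cdot,X)|$. This process is adapted, nondecreasing and almost surely
finite.

Fix an integer $n$ and let $\rho=\inf\{t:M_t>n\}\wedge T$. Replace $W$ and $y$ by the
processes stopped at $\rho$, or by zero if $M_0>n$. Replace $a=D\gamma(e^Wy)$
accordingly, and $B_t$ by $1_{\{t<\rho\}}B_t$. Extend $y$ by $y(0)$ to negative times
and set
\[
y_\lambda(t)=\lambda^4\int_{t-\lambda^{-4}}^ty(s)\,ds\,,\qquad
a_\lambda=D\gamma(e^Wy_\lambda)\,.
\]
The process $y_\lambda$ is adapted, $|y-y_\lambda|_{C^1}\le n/\lambda$, and
$|\partial_ty_\lambda|_\infty\le4n\log\lambda$ by \eqref{EQN:LL}. Since
$\gamma\in C^3$, It\^o's formula shows that Hypothesis \ref{HYP:2} holds, with
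$\kappa_j=C_n|\mu_j||e_j|_\infty$.

Equation \eqref{EQN:Lin} is unchanged on $\{M_T\le n\}$. Letting $n\to\infty$, we
obtain a single event of probability one on which the original propagator satisfies
\eqref{EQN:Three} and \eqref{EQN:ThreeDual} for every rational $\varepsilon\in(0,1)$,
with $c$, $C$, $\lambda_0$ depending on $\varepsilon$ and $\omega$. Fix $\omega$ in this
event. The rest of the proof is deterministic.

\emph{Step 2: proof of (i).} Let $z=\tilde y-y$. By Taylor's formula,
\[
\partial_tz+\Lambda(az)-B_tz=\mathcal R:=e^{-W}\Delta\rho_1+e^{-W}\rho_2\,,\qquad
|\rho_1|+|\rho_2|\le C|z|^2\,,
\]
in the weak sense of Definition \ref{DEF:Traj}. Thus
$|\mathcal R|_{\DD^*}\le C|z|_\infty|z|_2$.

The functions $z(t)$ are bounded in $C^\kappa(\overline\OO)$ for some $\kappa>0$. If
$|z(t)|_\infty=h$, then one component of $z(t)$ has constant sign and modulus at least
$h/C$ on a ball in $\OO$ of radius $h^{1/\kappa}/C$. Testing with a bump function on
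this ball gives $\|z(t)\|\ge h^{1+(1+d/2)/\kappa}/C$. Hence, for some $\nu>0$,
\[
|\mathcal R|_{\DD^*}\le C\|z\|^\nu|z|_2\,.
\]

As long as $\|z\|$ is small, $\mathcal R$ is absorbed by the coercive term in the
energy identity for $\|z\|^2$. By Gronwall's lemma and continuity, there is $\delta>0$
such that $\|z(s)\|\le\delta$ implies
\[
\sup_{t\ge s}\|z(t)\|^2+\int_s^T|z|_2^2\,dt\le C\|z(s)\|^2\,.
\]
For such $s$ and all $t\ge s$, the energy estimate for the linear equation gives
\[
\|z(t)-S(t,s)z(s)\|\le C\Big(\int_s^T|\mathcal R|^2_{\DD^*}\,dt\Big)^{1/2}
\le C\|z(s)\|^{1+\nu}\,.
\]
Combined with \eqref{EQN:Three} for $x=z(s)$, this shows that $\phi=\|z\|$ satisfies the
assumptions of Lemma \ref{LEM:Osgood}. So $z(t)=0$ implies $z(0)=0$, and then $z=0$ by
forward uniqueness.

\emph{Step 3: proof of (ii) and (iii).} By \eqref{EQN:Three}, Lemma \ref{LEM:Osgood}
applies to $\phi=\|S(\cdot,s)x\|$. By \eqref{EQN:ThreeDual}, it applies to
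$\phi(\rho)=\|S(t,t-\rho)^*x\|$. Hence $S(t,s)$ and $S(t,s)^*$ are injective, which is
(ii). If $p$ is as in (iii), then
$\langle S(r,s)x,p(r)\rangle=\langle x,p(s)\rangle=0$ for all $x\in H$ and
$r\in[s,t]$. By (ii), $p(r)=0$.
\end{proof}

\section{The controlled FitzHugh--Nagumo equation}\label{SEC:FHN}

A control which is merely bounded, such as a bang--bang control, need not produce a
state that is Lipschitz in time, even after rescaling. This is why a logarithm was
allowed in \eqref{EQN:LL}. We now check that Theorem \ref{THM:BU} covers all such
controls. Let $\OO$ be a bounded smooth domain, $m=1$, and
\[
\XX=\{x\in C^2(\overline\OO):x=0\text{ on }\partial\OO\}\,.
\]

\begin{Theorem}\label{THM:FHN}
Let $\gamma$ and $W$ satisfy Hypothesis \ref{HYP:1}, with $\gamma''$ bounded. Let $g$
be given by \eqref{EQN:FHN}, where $r_0\in\RR$, $f\in L^\infty(\OO)$, and $u$ is
progressively measurable and almost surely bounded.
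\begin{description}
\item[(i)] Almost surely, each $x\in\XX$ is the initial value of exactly one trajectory
$y^x$, and this trajectory is regular. We set $\Phi_t(x)=e^{W(t)}y^x(t)$.
\item[(ii)] If $x_0$ is an $\FF_0$-measurable random element of $\XX$, then $y^{x_0}$ is
a regular adapted solution. Thus Theorem \ref{THM:BU} applies to it and, almost surely,
\begin{equation}\label{EQN:Fibre}
\{x\in\XX:\Phi_t(x)=\Phi_t(x_0)\}=\{x_0\}\qquad\text{for all }t\in[0,T]\,.
\end{equation}
\item[(iii)] Let $\pi$ be a Borel probability measure on $\XX$. Almost surely,
\eqref{EQN:Fibre} holds for $\pi$-almost every $x_0$.
\end{description}
\end{Theorem}

\begin{proof}
We use the following classical facts on linear equations in $Q=(0,T)\times\OO$, with
initial datum in $\XX$, zero boundary values, and a scalar coefficient $a$ lying
between two positive constants. See \cite[Chapters III and IV]{LSU} and
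\cite[Chapters IV, VI and VII]{Li}.
\begin{description}
\item[(a)] If $f_0$, $f_1$ are bounded, the weak solution of
$\partial_tv=\dv(a\nabla v+f_1)+f_0$ is H\"older continuous on $\overline Q$, with
exponent and norm controlled by the bounds on the data. If $a$ and $f_1$ are H\"older
continuous, then $\nabla v$ is bounded.
\item[(b)] If $a$ is H\"older continuous and $f_0$ is bounded, then
$\partial_tv=a\Delta v+f_0$ has a unique solution with
$\partial_tv,D^2v\in L^q(Q)$ for all $q<\infty$. The Green function satisfies, for
$l=0,1$,
\[
|\partial_t^l\mathcal G(t,\xi;s,\xi')|\le C(t-s)^{-l-d/2}
\exp\big(-|\xi-\xi'|^2/(C(t-s))\big)\,.
\]
\end{description}

Fix $\omega$ and $x$. Let $\mathcal N(t,\xi,r)$ be the right-hand side of
\eqref{EQN:RPDE} evaluated at the constant function $r$. Since $\gamma''$ is bounded,
$\mathcal N=-e^{2W}r^3+O(1+r^2)$. Choose $M>|x|_\infty$ such that $r\mathcal N\le0$ for
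$|r|\ge M$.

Equation \eqref{EQN:RPDE} has the form in (a), with
\begin{gather*}
a=\gamma'(e^Wy)\,,\qquad f_1=\big(ay+e^{-W}\gamma(e^Wy)\big)\nabla W\,,\\
f_0=\gamma(e^Wy)\Delta e^{-W}+e^{-W}g(t,\xi,e^Wy)-\mu y\,.
\end{gather*}
Truncate $y$ at $\pm(M+1)$ in these three coefficients. By (a) and Schauder's fixed
point theorem in $C(\overline Q)$, the truncated equation has a H\"older continuous
solution $y$. Then $a$ and $f_1$ are H\"older continuous, so $\nabla y$ and $\nabla a$
are bounded.

Until $|y(t)|_\infty$ reaches $M+1$, the equation reads
\[
\partial_ty=a\Delta y+b\cdot\nabla y+\mathcal N(t,\xi,y)\,,\qquad
b=2a\nabla W+e^W\gamma''(e^Wy)(\nabla y+2y\nabla W)\,,
\]
with $b$ bounded. Testing with $(y-M)^+$ and $(y+M)^-$ gives $|y|\le M$. So the
truncation is never active, and $y$ is a trajectory. It is the only one, by forward
uniqueness.

The function $\partial_t(y-x)-a\Delta(y-x)$ is bounded. Since $a$ is Lipschitz in
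$\xi$, weak solutions of this linear equation are unique, and (b) applies to $y-x$. The
parabolic Sobolev embedding gives $y\in C^{1/4}([0,T];C^1(\overline\OO))$. The bounds
on the Green function give
\[
|y(t+h)-y(t)|_\infty\le Ch+C\int_0^t\min\Big(1,\frac h{t-s}\Big)ds\le Ch\log(1/h)\,.
\]
This proves (i).

The number $M$ and the H\"older bound in (a) are controlled by $|x|_{C^2}$,
$\sup_t|W|_{C^2}$ and $|u|_\infty$. By compactness and uniqueness, the restriction of
$y$ to $[0,t]$ therefore depends continuously on
\[
(x,W,u)\in\XX\times C([0,t];C^2)\times L^2((0,t)\times\OO)\,,
\]
as long as $u$ stays in a bounded subset of $L^\infty$. Hence $y^{x_0}$ is adapted, and
(ii) follows. For (iii), apply (ii) on $(\Omega\times\XX,\PP\otimes\pi)$, with the
second coordinate as $\FF_0$-measurable initial datum, and use Fubini's theorem.
\end{proof}

\begin{Remark}
By Theorem \ref{THM:BU}(ii), the linearized FHN equation is, path by path,
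approximately controllable in $H$ through its initial datum. This extends to nonlinear
diffusion the link between backward uniqueness and controllability used in \cite{BR2}.
By Theorem \ref{THM:BU}(iii), the solution of \eqref{EQN:Dual} with terminal datum
$2e^{W(T)}(X(T)-v_2)$, which corresponds to the cost $|X(T)-v_2|_2^2$ with
$v_2\in H^1_0$, is nonzero at every time, almost surely on $\{X(T)\ne v_2\}$.
\end{Remark}

\section{Collision of trajectories}\label{SEC:Coll}

In Theorem \ref{THM:BU} one of the two trajectories is adapted. We now show that, for
systems, this cannot be avoided. Let $\OO=\TT=\RR/2\pi\mathbb Z$ and $T=1$, and let
$W=\beta$ be a single Brownian motion, so that $\mu=1/2$.

\begin{Theorem}\label{THM:Coll}
There are deterministic maps $\gamma,g\in C^\infty(\RR^{10};\RR^{10})$, with bounded
derivatives of every positive order, $\gamma(0)=0$, $D\gamma$ symmetric and
$\frac12I\le D\gamma\le2I$, such that the equation
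\[
dX=\big[\partial_\xi^2\gamma(X)+g(X)\big]\,dt+X\,d\beta\,,\qquad\xi\in\TT\,,
\]
has the following property. For almost every $\omega$ there is a nondegenerate segment
of trigonometric polynomials, each of which is the initial value of a trajectory in
$C^1([0,1];C^\infty(\TT))$, and all these trajectories coincide at $t=1$.
\end{Theorem}

As in the construction of Pli\'s \cite{Pl}, see also \cite{DP}, the solution is handed
from one Fourier mode to the next. Each mode is switched on or off while it is
negligible compared with another one. The difficulty here is that the right sequence of
switches depends on the future of the noise, whereas the coefficients must be
deterministic. We place all possible sequences in one smooth function, and let a real
parameter select among them. This parameter will be part of the initial datum.

In the next lemma, $u$ and $v$ denote complex unknowns.

\begin{Lemma}\label{LEM:Program}
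There are $c_1,c_2\in C_c^\infty(\RR\times\TT\times\RR\times\RR;\CC)$ with the
following property for almost every path $\beta$. Let $L:\RR\to[1,2]$ be any smooth
function with $L'>0$, and put $l_t=L(\beta_t)$ and $z_t=\int_0^tl_s\,ds$. Then there
are $\vartheta\in[0,1]$, an integer $k$, and a solution
$u,v\in C^1([0,1];C^\infty(\TT))$ of
\begin{equation}\label{EQN:UV}
\partial_tu=l_t\,\partial_\xi^2u+c_1(t,\xi,\vartheta,z_t)\,v\,,\qquad
\partial_tv=\partial_\xi^2v+c_2(t,\xi,\vartheta,z_t)\,u\,,
\end{equation}
such that $(u,v)(0)=(0,e^{\ii k\xi})$, $(u,v)(1)=(0,0)$, and $|u|$ does not depend on
$\xi$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the instructions.} Fix a smooth $\chi:\RR\to[0,1]$ which vanishes on
$(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. For $n\ge n_*$ put
\begin{gather*}
I_n=[1-n^{-1/2},1-(n+1)^{-1/2}]\,,\qquad t_{n,i}=1-n^{-1/2}+i\,n^{-7/4}\,,\\
i_n=\lfloor n^{1/4}/4\rfloor\,,\qquad h_n=n^{-4}\,,\qquad k_n=n^5\,.
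\end{gather*}
Here $n_*$ is so large that $i_n\ge1$ and the points $t_{n,1},\dots,t_{n,i_n+1}$ lie in
$I_n$ at distance at least $n^{-7/4}>4h_n$ from its endpoints.

Let $\mathcal I_n$ consist of one \emph{idle} symbol and of all integer quadruples
$\iota=(i,j,p,q)$ with $1\le i\le i_n$ and $|j|,|p|,|q|\le n^{11}$. To a quadruple we
attach the times $\sigma=t_{n,i}$ and $\sigma'=t_{n,i+1}$, and the functions of
$(t,\xi,z)$
\[
\EE=\ii(j-k_n)\xi-j^2z+k_n^2t+p\,,\qquad
\EE'=\ii(k_{n+1}-j)\xi-k_{n+1}^2t+j^2z+q\,.
\]
Write $\chi^\pm_\rho(t)=\chi(\pm(t-\rho)/h_n)$ and
$\exp_n(\zeta)=e^\zeta\chi(-\re\zeta-n^2)$, and define
\[
c_1^{n,\iota}=\dot\chi^+_\sigma\exp_n(\EE)+\dot\chi^-_{\sigma'}\exp_n(-\EE')\,,\qquad
c_2^{n,\iota}=\dot\chi^-_\sigma\exp_n(-\EE)+\dot\chi^+_{\sigma'}\exp_n(\EE')\,.
\]
For the idle symbol both functions are zero. They vanish for $t\notin I_n$. Since
$\exp_n(\zeta)=0$ unless $\re\zeta<2-n^2$, their $C^r$ norms are at most
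$C_rn^{22r+4}e^{-n^2}$.

\emph{Step 2: the coefficients.} We build a Cantor set, starting from $[0,1]$ at level
$n_*-1$. Divide each interval of level $n-1$ into equal parts labelled by
$\mathcal I_n$, and call their middle thirds the intervals of level $n$. Since
$\#\mathcal I_n$ grows polynomially, these have length at least $e^{-Cn\log n}$.

Choose a smooth function $\psi_{n,\iota}$, supported in $[0,1]$, which equals $1$ on the
intervals of level $n$ with label $\iota$ and $0$ on the other intervals of that level,
and whose $C^r$ norm is at most $C_re^{Crn\log n}$. Let $\psi\in C_c^\infty(\RR)$ equal
$1$ on $[0,2]$, and set
\[
c_\alpha(t,\xi,\vartheta,z)=\psi(z)\sum_{n\ge n_*}\sum_{\iota\in\mathcal I_n}
\psi_{n,\iota}(\vartheta)\,c_\alpha^{n,\iota}(t,\xi,z)\,,\qquad\alpha=1,2\,.
\]
Thanks to the factor $e^{-n^2}$, the series converges in every $C^r$. Its sum has
compact support. Every sequence $\iota_n\in\mathcal I_n$ determines a point $\vartheta$
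of the Cantor set, and at this point $c_\alpha=\sum_nc_\alpha^{n,\iota_n}$ for
$z\in[0,2]$.

\emph{Step 3: the choice of the instructions.} The probability that
\begin{equation}\label{EQN:Up}
\beta(t_{n,i+1})-\beta(t_{n,i})\ge n^{-7/8}
\end{equation}
fails for all $i\le i_n$ is $\PP(\beta_1<1)^{i_n}$, which is summable. Fix a path which
is $\frac13$-H\"older continuous and for which, for every large $n$, some $i\le i_n$
satisfies \eqref{EQN:Up}. From now on constants depend on this path and on $L$.

For large $n$ pick such an $i$, call the corresponding times $\sigma_n$, $\sigma_n'$,
and let
\[
j=\Big\lfloor k_n\sqrt{(1-1/n)/l_{\sigma_n}}\Big\rfloor\,.
\]
Then $j^2l_{\sigma_n}=k_n^2(1-n^{-1}+O(n^{-5}))$ and $k_{n+1}^2=k_n^2(1+O(n^{-1}))$,
while \eqref{EQN:Up} gives $l_{\sigma_n'}\ge l_{\sigma_n}(1+n^{-7/8}/C)$. Over a time
$2h_n$ the function $l$ varies by $O(n^{-4/3})$. Hence, for $n\ge n_0$ with $n_0$ large,
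\begin{equation}\label{EQN:Rates}
\begin{aligned}
k_n^2-j^2l_t&\ge n^9/2&&\text{if }|t-\sigma_n|\le2h_n\,,\\
j^2l_t-k_{n+1}^2&\ge n^9/2&&\text{if }|t-\sigma_n'|\le2h_n\,.
\end{aligned}
\end{equation}
Thus the noise has raised the decay rate of the mode $j$ from below $k_n^2$ to above
$k_{n+1}^2$.

Let $\EE_n$, $\EE_n'$ be the functions $\EE$, $\EE'$ evaluated at $z=z_t$. Choose the
integers $p$, $q$ so that $|\re\EE_n|\le1$ at $t=\sigma_n$ and $|\re\EE'_n|\le1$ at
$t=\sigma_n'$. They are $O(n^{10})$, so $\iota_n=(i,j,p,q)$ belongs to $\mathcal I_n$
if $n_0$ is large. For $n<n_0$ let $\iota_n$ be idle. Let $\vartheta$ be the point
determined by this sequence.

The left-hand sides of \eqref{EQN:Rates} are the time derivatives of $\re\EE_n$ and
$\re\EE_n'$. Consequently, in each of the four terms of $c_1^{n,\iota_n}$ and
$c_2^{n,\iota_n}$, the argument of $\exp_n$ has real part at most $1-n^5/2\le-n^2$
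wherever the accompanying factor $\dot\chi$ is nonzero. So $\exp_n$ may be replaced by
the exponential there.

\emph{Step 4: the solution.} Define
\[
v_{n_0}=\exp(\ii k_{n_0}\xi-k_{n_0}^2t)\,,\qquad u_n=v_ne^{\EE_n}\,,\qquad
v_{n+1}=u_ne^{\EE_n'}\,.
\]
Then $\partial_tv_n=\partial_\xi^2v_n$ and $\partial_tu_n=l_t\partial_\xi^2u_n$. The
moduli of these functions are independent of $\xi$ and nonincreasing in $t$. Put
$(u,v)=(0,v_{n_0})$ before $I_{n_0}$, and
\[
u=\chi^+_{\sigma_n}\chi^-_{\sigma_n'}u_n\,,\qquad
v=\chi^-_{\sigma_n}v_n+\chi^+_{\sigma_n'}v_{n+1}\qquad\text{on }I_n\,,\quad n\ge n_0\,.
\]
These definitions match near the endpoints of the intervals $I_n$.

The four cutoffs vary on disjoint time intervals. Where $\chi^+_{\sigma_n}$ varies we
have $v=v_n$, so that
\[
\partial_tu-l_t\partial_\xi^2u=\dot\chi^+_{\sigma_n}u_n
=\dot\chi^+_{\sigma_n}e^{\EE_n}v=c_1v\,.
\]
The other three intervals are checked in the same way, using $u=u_n$ where
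$\chi^-_{\sigma_n}$ or $\chi^+_{\sigma_n'}$ varies and $v=v_{n+1}$ where
$\chi^-_{\sigma_n'}$ varies. Hence \eqref{EQN:UV} holds on $[0,1)$.

Let $m_n=|v_n(\sigma_n)|$. By the choice of $p$, $q$ and by \eqref{EQN:Rates}, we have
$|v_{n+1}(\sigma_n')|\le e^2m_n$, and $|u|+|v|\le Cm_n$ on $[\sigma_n,\sigma_{n+1}]$.
Since $\sigma_{n+1}-\sigma_n'\ge n^{-7/4}$,
\[
m_{n+1}\le\exp\big(2-k_{n+1}^2n^{-7/4}\big)\,m_n\le\exp(2-n^8)\,m_n\,.
\]
Space derivatives, and one time derivative, only cost powers of $n$. So $(u,v)$,
extended by zero at $t=1$, belongs to $C^1([0,1];C^\infty(\TT))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Coll}]
Write $X=(Y,X_1,X_2,X_3,X_4,U,V)\in\RR^4\times\CC^3=\RR^{10}$. Choose a real
$\rho\in C_c^\infty(\CC)$ with $\rho(U)=|U|^2$ for $|U|\le2$, and let $\gamma$ be the
gradient of
\[
\tfrac12|X|^2+\tfrac\epsilon2\,\rho(U)\arctan Y\,.
\]
For small $\epsilon\in(0,1/2)$ this map has the required properties. Put
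$l(Y)=1+\epsilon\arctan Y$. For $|U|\le1$,
\[
\gamma(X)=\Big(Y+\frac{\epsilon|U|^2}{2(1+Y^2)},\,X_1,\,X_2,\,X_3,\,X_4,\,l(Y)U,\,V\Big)\,.
\]

Let $\zeta(X)$ be a product of smooth cutoffs in $Y$, $X_4$, $U$ and $V$, which equals
$1$ if $Y,|X_4|\ge1$ and $|U|,|V|\le1$, and vanishes unless $Y,|X_4|>1/2$ and
$|U|,|V|<2$. With $c_1$, $c_2$ from Lemma \ref{LEM:Program}, set
\begin{gather*}
\tilde c_\alpha(X)=\zeta(X)\,c_\alpha\big(X_1/Y,\ \arg X_4,\ X_2/Y,\ X_3/Y\big)\,,\\
g(X)=\tfrac12X+\big(0,\ Y,\ 0,\ Yl(Y),\ X_4,\ \tilde c_1(X)V,\ \tilde c_2(X)U\big)\,.
\end{gather*}
Since the $c_\alpha$ have compact support, $g$ is smooth and its derivatives of
positive order are bounded.

Fix a path as in Lemma \ref{LEM:Program}. Choose $Y_0$ so large that
$Y_t:=Y_0e^{\beta_t}\ge1$ on $[0,1]$, and apply the lemma with $L(r)=l(Y_0e^r)$. For
real $\varsigma$ let
\[
y^\varsigma(t,\xi)=Y_0\big(1,\ t,\ \vartheta,\ z_t,\ e^{\ii\xi},\
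\varsigma u(t,\xi),\ \varsigma v(t,\xi)\big)\,,\qquad X=e^{\beta}y^\varsigma\,.
\]
If $|\varsigma|$ is small, then $|U|,|V|\le1$, and so
$\tilde c_\alpha(X)=c_\alpha(t,\xi,\vartheta,z_t)$. Since $|U|$ does not depend on
$\xi$,
\[
\partial_\xi^2\gamma(X)+g(X)-\tfrac12X
=Y_t\big(0,\ 1,\ 0,\ l_t,\ 0,\ \varsigma(l_t\partial_\xi^2u+c_1v),\
\varsigma(\partial_\xi^2v+c_2u)\big)\,.
\]
By \eqref{EQN:UV} this equals $e^\beta\partial_ty^\varsigma$, so $y^\varsigma$ solves
\eqref{EQN:RPDE}. The initial values
$Y_0(1,0,\vartheta,0,e^{\ii\xi},0,\varsigma e^{\ii k\xi})$ fill a nondegenerate segment,
while $y^\varsigma(1)$ does not depend on $\varsigma$.
\end{proof}

\begin{Remark}
Both the noise and the nonlinear diffusion are needed. If $W=0$, each regular
trajectory can be regarded as a deterministic, hence adapted, solution, and Theorem
\ref{THM:BU} excludes collisions. If $\gamma$ is linear, the difference of two
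trajectories solves \eqref{EQN:Lin} with constant $a$, and classical logarithmic
convexity \cite{BT,Gh} excludes them for every path.

In the example, the linearized flow along $y^0$ is not injective either. So, for
systems, neither (i) nor (ii) of Theorem \ref{THM:BU} follows from the regularity of a
trajectory alone, even for typical Brownian paths.
\end{Remark}

\end{document}
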